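\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\Uad}{\mathcal U_{ad}}
\newcommand{\bA}{\mathbf A}
\newcommand{\bX}{\mathbf X}
\newcommand{\bh}{\mathbf h}
\newcommand{\e}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\ri}{ri}
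\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{A bang-bang principle in law for stochastic Volterra\\ integral equations with closed control regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An exact bang-bang principle is proved for nonlinear stochastic Volterra integral equations with deterministic Lipschitz coefficients and square integrable kernels. The control is assumed to enter the drift affinely, in the directions of the noise, and to act nontrivially at the initial time. Let the control region $U$ be compact. Take a control with values in the convex hull of $U$, defined on any probability space, almost every path of which keeps a positive distance from the relative boundary of the hull. Then some $U$-valued control, adapted to the driving Brownian motion, gives the whole state process exactly the same law. For an unbounded closed region this holds for controls confined to a compact subset of the relative interior of the hull. Merely taking interior values is not enough. The method also shows that every probability measure which is absolutely continuous with respect to Wiener measure is the law of a Brownian motion plus a drift adapted to that Brownian motion, and that the infimum of the energies of such drifts is the relative entropy.
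\end{abstract}

\section{Introduction}

Fix $T>0$. Let $W(\cdot)$ be a $d$-dimensional Brownian motion on a complete probability space $(\Omega,\cF,\mathbb P)$, and write $\F=\{\cF_t\}$ for its augmented natural filtration. We study the controlled stochastic Volterra integral equation (SVIE)
\begin{equation}\label{state}
X(t)=\varphi(t)+\int_0^tb(t,s,X(s))ds+\int_0^t\sigma(t,s,X(s))\big[A(s,X(s))u(s)ds+dW(s)\big].
\end{equation}
The state takes values in $\R^n$ and the control in a closed set $U\subset\R^l$. The admissible set $\Uad$ consists of the square integrable, $\F$-progressive, $U$-valued processes. Among the special cases of \eqref{state} are control-affine stochastic differential equations with an uncontrolled nondegenerate diffusion, and equations with fractional kernels.

If $U$ is convex and $\bar u,v\in\Uad$, then so is the convex variation
\begin{equation}\label{convexvar}
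\bar u+\e(v-\bar u),\qquad 0<\e<1,
\end{equation}
an admissible control. Much of control theory rests on this fact, and three substitutes are in use when $U$ is not convex. Wang and Zhang \cite{WZ} keep only the directions in the adjacent cone of $U$, and derive first order conditions for forward-backward SVIEs. They point out that no direction survives when $U=\{0,1\}$. Spike variations \cite{WY,Ham} change the control on a short interval instead. Relaxation \cite{ENJ,CPS} restores convexity by enlarging both the control region and the probability space. A relaxed control is then recovered only as a limit of admissible ones. This does not help when the state must meet an exact constraint, such as a prescribed distribution.

In this paper we ask whether a control like \eqref{convexvar} can be replaced by an admissible one with no error at all. For the terminal state of a deterministic linear system, this is LaSalle's bang-bang principle \cite{LaS}. For adapted controls the almost sure version of that principle is false, even for $X=W+\int u\,ds$ (Example \ref{ex-as}). We prove that it is true in law, for the entire state process of the nonlinear system \eqref{state}. We need the control being replaced to stay away from the relative boundary of the convex hull $\co U$, and we need $A$ to act nontrivially at time zero. The control being replaced may live on any probability space, while the new one belongs to $\Uad$.

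The simplest case already seems to be new: there is an $\F$-progressive process $u$ with values $\pm1$ such that
\begin{equation}\label{hide}
W(t)+\int_0^tu(s)ds\quad\hbox{is a Brownian motion in its own filtration.}
\end{equation}
Two difficulties have to be overcome. First, the control in \eqref{hide} must be invisible to an observer of the state, although it has no source of randomness other than $W$. So the map from noise to state must lose information, which it never does for a control that is constant on the intervals of a finite partition. Second, the law to be reproduced may be that of an equation without a strong solution \cite{Ts}. There are even laws equivalent to Wiener measure whose filtration is not generated by any Brownian motion \cite{DFST}.

The closest earlier work concerns a question of Yor: can $\int H(dW+dt)$, with $H=\pm1$, be a Brownian motion in its own filtration? After the approximate answer in \cite{RSW}, Prokaj, R\'asonyi and Schachermayer \cite{PRS} constructed such an $H$ with the help of an independent uniform random variable. This amounts to \eqref{hide} on an enlarged space. Prokaj and Schachermayer \cite{PS} then found an $H$ adapted to $W$. There the control also multiplies the noise, which is not allowed in \eqref{hide}, and the target law is Wiener measure. In another direction, the survey \cite{FUZ} discusses which measures are images of Wiener measure under adapted shifts. Such images are known to be dense, and the energy of a shift equals the relative entropy of its image only when the shift is invertible \cite{Ust,Las}. Our method identifies these images: they are all the absolutely continuous measures (Corollary \ref{cor-wiener}). To our knowledge this was not known.

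Let us describe the approach. We fix the target law and consider couplings of it with a Brownian motion and a control. We show that in a suitable complete space of such couplings, the typical element in the sense of Baire is both bang-bang and a function of the Brownian motion. Category arguments of this kind are classical for differential inclusions \cite{Cel,DP} and for joinings in ergodic theory \cite{BKS}. Hiding a drift by filtering an unobserved label is the idea of \cite{RSW,PRS}, and drawing random numbers from a short initial piece of the noise is familiar from density theorems such as \cite{BL}. Two steps are particular to our problem. One replaces a fixed fraction of the target law by strongly solvable laws and lets the remainder absorb the error exactly (Lemma \ref{lem-strong}). The other writes the label into the Brownian motion while keeping it almost independent of the state (Lemma \ref{lem-code}).

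Section 2 contains notation and preliminary facts. The main results and some examples are in Section 3, and the proofs are in Section 4. Section 5 indicates what is not covered.

\section{Some preliminaries}

Let $\cC^j=C([0,T];\R^j)$ with the supremum norm $\|\cdot\|$, and let $\mu$ be Wiener measure on $\cC^d$. A \emph{functional} is a process $f(t,\xi)$ on $\cC^d$ which is predictable for the coordinate filtration. It is \emph{elementary} if, for some finite partition $\{t_j\}$ of $[0,T]$, it equals a bounded Borel function of $\xi(\cdot\wedge t_j)$ on each $(t_j,t_{j+1}]$.

From now on $K\subset\R^l$ is either a compact convex set or $\R^l$ itself. We write $\aff K$, $\ri K$ and $\ext K$ for its affine hull, relative interior and set of extreme points, and $E$ for the linear space parallel to $\aff K$. The \emph{margin} of $v\in K$ is
$$m(v):=\min\{1,\ \dist(v,\aff K\setminus K)\},$$
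so that $m\equiv1$ if $K=\R^l$. The function $m$ is concave, and $v+z\in K$ whenever $z\in E$ and $|z|\le m(v)$. We use the following hypotheses.

\medskip
{\bf(H1)} $\varphi\in\cC^n$. The maps $b$, $\sigma$, $A$ are deterministic and Borel, with values in $\R^n$, $\R^{n\times d}$, $\R^{d\times l}$, and $A$ is bounded. For some $\kappa\in L^2(0,T)$, each of $f=b,\ \sigma,\ \sigma A$ satisfies
$$|f(t,s,0)|\le\kappa(t-s),\qquad|f(t,s,x)-f(t,s,x')|\le\kappa(t-s)|x-x'|.$$

{\bf(H2)} $A$ is continuous at $(0,\varphi(0))$, and $A(0,\varphi(0))E\ne\{0\}$.
\medskip

A \emph{weak control} consists of a filtered probability space satisfying the usual conditions, a Brownian motion $W$ for that filtration, and a progressive $K$-valued process $u$ with $\int_0^T|u|^2ds<\infty$ a.s. It is \emph{strong} if the space is the one fixed in Section 1, with the filtration $\F$. Its \emph{state} is a predictable process $X$ with $\int_0^T|X|^2ds<\infty$ a.s., satisfying \eqref{state} a.s.\ for each $t$. By the law of $X$ we mean its finite-dimensional distributions. The \emph{input} of $u$ is the process
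$$\xi(t):=W(t)+\int_0^tA(s,X(s))u(s)ds,$$
whose augmented filtration is denoted by $\{\cF^\xi_t\}$. We also use $\xi$ for the coordinate process on $\cC^d$.

\begin{lemma}\label{lem-basic}
Let {\rm(H1)} hold.

{\rm(i)} Every weak control has a unique state.

{\rm(ii)} Let the functional $\bX$ solve \eqref{state} on $(\cC^d,\mu)$ with $u=0$, and put $\bA(s,\xi):=A(s,\bX(s,\xi))$. A continuous adapted process $\xi$ is the input of a weak control $u$ if and only if
\begin{equation}\label{input}
\xi(t)=W(t)+\int_0^t\bA(s,\xi)u(s)ds.
\end{equation}
In this case the law of $\xi$ is absolutely continuous with respect to $\mu$, and $X=\bX(\cdot,\xi)$.

{\rm(iii)} For every elementary functional $v$ there is a Borel map $\Xi:\cC^d\to\cC^d$ such that
$$\xi=\Xi\Big(\xi-\int_0^\cdot\bA(s,\xi)v(s,\xi)ds\Big),\qquad\mu\hbox{-a.s.}$$

{\rm(iv)} Under {\rm(H2)} there are $e\in E$ and $e'\in\R^d$ such that $\delta^{-1}\int_0^\delta\ip{\bA(s,\xi)e}{e'}ds\to1$ in $\mu$-probability as $\delta\to0$.
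\end{lemma}

\begin{proof}
(i) This is standard; see \cite{Zh}. If $\int_0^T|u|^2ds$ is bounded, the right-hand side $\mathcal TX$ of \eqref{state} satisfies
\begin{equation}\label{picard}
\E|\mathcal TX(t)-\mathcal TX'(t)|^2\le C\int_0^t\kappa(t-s)^2\,\E|X(s)-X'(s)|^2ds.
\end{equation}
Hence $\mathcal T$ is a contraction in an exponentially weighted norm. General controls, and uniqueness without moment assumptions, are treated by stopping when $\int_0^t|u|^2ds$, respectively $\int_0^t(|u|^2+|X|^2+|X'|^2)ds$, reaches a large level.

(ii) A process $\xi=W+\int a\,ds$ with $a$ progressive and $\int_0^T|a|^2ds<\infty$ a.s.\ has a law absolutely continuous with respect to $\mu$ \cite[Chapter 7]{LS}. Approximating the integrands by elementary functionals, we see that $\bX(\cdot,\xi)$ solves
$$X(t)=\varphi(t)+\int_0^tb(t,s,X(s))ds+\int_0^t\sigma(t,s,X(s))d\xi(s).$$
The argument of (i) shows that this equation has no other solution. Both implications follow.

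(iii) By Girsanov's theorem, $W:=\xi-\int\bA v\,ds$ is a Brownian motion under a measure equivalent to $\mu$. By (ii), $\xi$ is the input of $v$. Suppose that $\xi$ is adapted to $W$ on $[0,t_j]$. Then $v$ is adapted to $W$ on $[0,t_{j+1}]$, and by (i) so are $X$ and $\xi$. Induction on $j$ gives the claim.

(iv) Choose $e,e'$ with $\ip{A(0,\varphi(0))e}{e'}=1$. We have $\E|\bX(s)-\varphi(s)|^2\le C\int_0^s\kappa^2dr$, so $\bA(s)\to A(0,\varphi(0))$ in $L^1(\mu)$ as $s\to0$.
\end{proof}

The next notion records what will be preserved when one control is replaced by another.

\begin{definition}\label{def-profile}
A \emph{profile} is a pair $(\nu,\beta)$, where $\nu\ll\mu$ is a probability measure and $\beta$ is a $K$-valued functional, such that $\int_0^T|\beta|^2ds<\infty$ $\nu$-a.s.\ and
$$B(t):=\xi(t)-\int_0^t\bA(s,\xi)\beta(s,\xi)ds$$
is a Brownian motion under $\nu$ for the coordinate filtration. The profile is \emph{interior} if
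$$\essinf_{t\in[0,T]}m(\beta(t,\xi))>0,\qquad\nu\hbox{-a.s.}$$
A weak control $u$ \emph{realizes} the profile if its input $\xi$ has law $\nu$, if $\E\int_0^T|u(t)-\beta(t,\xi)|^2dt<\infty$, and if for every bounded functional $f$
\begin{equation}\label{orth}
\E\int_0^T\ip{f(t,\xi)}{u(t)-\beta(t,\xi)}dt=0.
\end{equation}
\end{definition}

\begin{lemma}\label{lem-proj}
Under {\rm(H1)}, every weak control $v$ with $\E\int_0^T|v|^2dt<\infty$ realizes a profile. This profile is interior if $\essinf_tm(v(t))>0$ a.s.
\end{lemma}

\begin{proof}
Let $\nu$ be the law of the input, and choose $\beta$ with $\beta(t,\xi)=\E[v(t)|\cF_t^\xi]$ for a.e.\ $t$. By \eqref{input}, $B$ is a continuous martingale for $\{\cF^\xi_t\}$ with quadratic variation $tI$, hence a Brownian motion. Put $\rho=\essinf_tm(v(t))$. Jensen's inequality gives $m(\beta(t,\xi))\ge\E[\rho|\cF^\xi_t]$ a.e. A right-continuous martingale with a positive terminal value has a positive infimum, which proves the last assertion.
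\end{proof}

Finally, for compact $K$ we measure the distance from being extreme by
$$\chi(v):=\max\Big\{\int|a-v|^2\lambda(da)\ \Big|\ \lambda\hbox{ a probability on }K\hbox{ with mean }v\Big\}.$$
This function is bounded and upper semicontinuous, and it vanishes exactly on $\ext K$. Moreover $\chi+|\cdot|^2$ is concave, and hence so is $\chi$.

\begin{lemma}\label{lem-chi}
If $K$ is compact, there is a Borel map $\zeta:K\to E$ such that $v\pm\zeta(v)\in K$ and $\chi(v)\le2l(\diam K)|\zeta(v)|$.
\end{lemma}

\begin{proof}
Let $\zeta(v)$ be a Borel choice of a longest vector $z$ with $v\pm z\in K$. Let $\lambda$ have mean $v$ and fix a coordinate $j$. Put $\theta(a)=\sgn(a_j-v_j)$ and $z=\frac12\int\theta(a)(a-v)\lambda(da)$. Then
$$v\pm z=\int\Big[v+\frac{1\pm\theta(a)}2(a-v)\Big]\lambda(da)\in K.$$
Hence $\int|a_j-v_j|\lambda(da)=2z_j\le2|\zeta(v)|$. Multiply by $\diam K$ and sum over $j$.
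\end{proof}

\section{The bang-bang principle and its consequences}

Our main result is part (ii) of the following theorem. Part (i), which allows extra randomness, extends \cite{PRS} and is the easier half.

\begin{theorem}\label{thm-main}
Let {\rm(H1)} hold, let $U$ be compact and let $K=\co U$.

{\rm(i)} Every profile is realized by a weak control with values in $\ext K\subset U$.

{\rm(ii)} If {\rm(H2)} also holds, every interior profile is realized by a control $u\in\Uad$ with values in $\ext K$.
\end{theorem}

If the control may take all values in $K$, the passage to the Brownian filtration costs arbitrarily little.

\begin{theorem}\label{thm-convex}
Let {\rm(H1)}, {\rm(H2)} hold, with $K$ compact and convex or $K=\R^l$. For every interior profile $(\nu,\beta)$ and every $\e>0$ there is a strong $K$-valued control $u$ which realizes it and satisfies
$$\E\int_0^T|u(t)-\beta(t,\xi)|^2dt\le\e.$$
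\end{theorem}

When $K=\R^l$, every profile is interior. To state the consequences for control problems, consider costs of the form
\begin{equation}\label{cost}
J(u)=\E\Big[G(X(T))+\int_0^T\big(f_0(s,X(s))+\ip{f_1(s,X(s))}{u(s)}\big)ds\Big],
\end{equation}
where $G,f_0,f_1$ are bounded and Borel.

\begin{corollary}\label{cor-closed}
Let $U$ be closed, and let {\rm(H1)}, {\rm(H2)} hold with $E$ parallel to $\aff U$. Let $v$ be a weak control with values in $\co U$. Assume that either

{\rm(a)} $U$ is compact, and almost every path of $v$ keeps a positive distance from the relative boundary of $\co U$; or

{\rm(b)} $v$ takes its values in a fixed compact subset of $\ri\co U$.

\noindent Then there is $u\in\Uad$ whose state has the same law as the state of $v$, and such that $J(u)=J(v)$ for all costs \eqref{cost} simultaneously.
\end{corollary}

For compact $U$ this applies to every convex variation \eqref{convexvar} of an admissible $\bar u$ towards a strong control $v$ as in (a). It also removes the relaxation gap under exact constraints on the law.

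\begin{corollary}\label{cor-gap}
Let $U$ be compact, $K=\co U$, and let {\rm(H1)}, {\rm(H2)} hold. Let $\Gamma$ be any convex set of laws, and call a control feasible if the law of its state lies in $\Gamma$. If some feasible weak control has an interior profile, then
$$\inf\{J(u)\,|\,u\in\Uad\hbox{ feasible}\}=\inf\{J(v)\,|\,v\hbox{ a feasible weak control with values in }\co U\}.$$
\end{corollary}

No topological condition is placed on $\Gamma$. For example, it may prescribe the distribution of $X(t)$ for any set of times $t$. The last corollary is a converse to Girsanov's theorem.

\begin{corollary}\label{cor-wiener}
A probability measure $\nu$ on $\cC^d$ is the law of $W+\int_0^\cdot u\,ds$ for some $\F$-progressive $u$ with $\int_0^T|u|^2ds<\infty$ a.s.\ if and only if $\nu\ll\mu$. In this case
$$\int\log\frac{d\nu}{d\mu}\,d\nu=\inf\ \frac12\E\int_0^T|u|^2ds,$$
where the infimum is taken over all such $u$.
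\end{corollary}

These results are proved in Section 4.

\begin{remark}
The matrix $A$ may have a kernel, so affine dependence on $u$ is no restriction for finite control regions. Given a drift $\sigma\alpha(s,x,a)$ with $a\in\{a_1,\dots,a_l\}$, identify $a_j$ with the $j$th unit vector and let $A$ have the columns $\alpha(s,x,a_j)$. Controls with values in $\co U$ are then the usual relaxed controls, and \eqref{cost} covers every bounded running cost $f(s,x,a)$.
\end{remark}

\begin{remark}
Let $U$ be compact and, as in \cite{WZ}, attach to a strong control a backward SVIE
$$Y(t)=\psi(t,X(T))+\int_t^T\big[g_0+g_1u(s)+g_2Y(s)\big]ds-\int_t^TZ(t,s)dW(s),$$
where $\psi$ and $g_j=g_j(t,s,X(s))$ are bounded and Borel. Then $\hat Y(t)=\E[Y(t)|\cF^\xi_t]$ satisfies
$$\hat Y(t)=\E\Big[\psi(t,X(T))+\int_t^T\big(g_0+g_1\beta(s,\xi)+g_2\hat Y(s)\big)ds\,\Big|\,\cF_t^\xi\Big].$$
By Gronwall's inequality, $Y(0)=\hat Y(0)$ is determined by the profile. So costs $\E\,G(X(T),Y(0))$ are preserved as well.
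\end{remark}

In the examples below, $n=d=l=1$, $T=1$, $U=\{-1,1\}$ and $X=\xi=W+\int u\,ds$.

\begin{example}
Corollary \ref{cor-closed} with $v=0$ gives \eqref{hide}. More generally, let $g$ have Lipschitz constant $L<1$. The feedback $\partial_x\log\E\, e^{g(x+W(1-t))}$ is bounded by $L$, and it steers $X(1)$ to the density proportional to $e^{g(x)-x^2/2}$. Every such distribution is therefore reached exactly by an admissible control with values $\pm1$.
\end{example}

\begin{example}\label{ex-as}
Equality in law cannot be improved to almost sure equality, even at the terminal time. The control $v=\tanh W$ satisfies condition (a). Suppose $u\in\Uad$ and $\int_0^1u\,ds=\int_0^1v\,ds$ a.s. Then
$$\int_0^t(u-v)ds=\int_t^1(v-u)ds\ge\int_t^1(v-1)ds.$$
The left-hand side is $\cF_t$-measurable. Given $\cF_t$, the right-hand side is arbitrarily close to $0$ with positive probability. Hence $\int_0^t(u-v)ds\ge0$, and the reverse inequality follows in the same way. Thus $u=v$, which is impossible.
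\end{example}

\begin{example}\label{ex-ts}
In Theorems \ref{thm-main}(ii) and \ref{thm-convex} it is not enough that $\beta$ takes its values in $\ri K$. We adapt Tsirelson's example \cite{Ts}. Let $t_k=2^{-k}$ and $I_k=(t_{k+1},t_k]$ for $k\ge0$. Let $D_kw$ be the increment of a path $w$ over $I_k$, divided by the length of $I_k$. Put
$$f(x)=(-1)^{\lfloor x/2\rfloor},\qquad s_k=f(D_{k+1}\xi),\qquad\beta=(1-4^{-k})s_k\quad\hbox{on }I_k.$$
Then $|\beta|<1$, and Girsanov's theorem provides a profile $(\nu,\beta)$.

Suppose that a strong control $u$ with values in $[-1,1]$ has an input with law $\nu$. By uniqueness of the semimartingale decomposition, $\E[u(t)|\cF^\xi_t]=\beta(t,\xi)$. Hence $\E|u(t)-s_k|=\E(1-s_ku(t))=4^{-k}$ for a.e.\ $t\in I_k$. Outside an event of probability $O(2^{-k})$ we therefore have
$$|D_k\xi-D_kW-s_k|\le2^{-k}<\dist(D_kW,\Z),$$
and then $s_{k-1}=f(D_kW+s_k)=\eta_ks_k$ with $\eta_k=f(D_kW+1)$. Fix $i$ so large that, with probability at least $3/4$,
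$$s_i=\eta_{i+1}\cdots\eta_js_j\qquad\hbox{for all }j>i.$$
Let $\mathcal G_j$ be generated by the increments of $W$ after $t_j$. The variables $\eta_{i+1},\dots,\eta_{j-1}$ are $\mathcal G_j$-measurable, and $\eta_j$ is independent of $\mathcal G_j\vee\sigma(s_j)$. It follows that $\E|\E[s_i|\mathcal G_j]|\le\frac12+|\E\eta_j|$, which tends to $\frac12$. But $s_i$ is a function of $W$, so the left-hand side tends to $1$. This is a contradiction.
\end{example}

\section{Proofs of the main results}

Throughout this section (H1) holds and a profile $(\nu,\beta)$ is fixed. Unless stated otherwise we work on $(\cC^d,\nu)$ with the augmented coordinate filtration $\{\cF^\xi_t\}$, and $\E$ is expectation under $\nu$. Since $\nu\ll\mu$, the $\sigma$-field $\cF^\xi_0$ is trivial.

\subsection{A complete space of couplings}

A \emph{shift} is a predictable process $h$ such that $\beta+h\in K$ a.e.\ and $\int_0^T|h|^2dt$ is bounded by a constant. For a shift $h$ put
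$$L^h(t)=\exp\Big(\int_0^t\ip{\bA h}{dB}-\frac12\int_0^t|\bA h|^2ds\Big),\qquad W^h=B-\int_0^\cdot\bA h\,ds.$$
Under $\nu^h:=L^h(T)\nu$ the process $W^h$ is a Brownian motion, and $\xi$ is the input of the control $\beta+h$. Let $\gamma^h$ be the law of $(\xi,W^h,\int_0^\cdot h\,ds)$ under $\nu^h$. It is a measure on $\mathcal X:=\cC^d\times\cC^d\times\cC^l$, whose coordinates we call $(\xi,w,H)$.

For a probability $\gamma$ on $\mathcal X$ we use three quantities:
\begin{align*}
\cE(\gamma)&=\E^\gamma\int_0^T|\dot H|^2dt,\qquad\Psi(\gamma)=\E^\gamma\int_0^T\chi\big(\beta(t,\xi)+\dot H(t)\big)dt,\\
\Phi(\gamma)&=\inf_F\ \E^\gamma\big[\|(\xi,H)-F(w)\|\wedge1\big].
\end{align*}
The first two are used only when $H$ is absolutely continuous and $\beta+\dot H\in K$, and $\Psi$ only when $K$ is compact. The infimum runs over the Borel maps $F:\cC^d\to\cC^d\times\cC^l$. Continuous maps are dense for convergence in probability, so they give the same infimum. Hence $\Phi$ is upper semicontinuous for weak convergence. We are looking for a coupling with $\Phi=0$, which will make the control strong, and $\Psi=0$, which makes it bang-bang.

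For shifts we write $h^n\to h$ if the integrals $\int_0^T|h^n|^2dt$ have a common bound and $\int_0^T|h^n-h|^2dt\to0$ in probability. Then $\log L^{h^n}\to\log L^h$ uniformly in probability, and all moments of $\sup_tL^{h^n}(t)$ are bounded. Therefore
\begin{equation}\label{cont}
\E\sup_t|L^{h^n}(t)-L^h(t)|^2\to0,\qquad\gamma^{h^n}\to\gamma^h,\qquad\cE(\gamma^{h^n})\to\cE(\gamma^h).
\end{equation}

\begin{definition}
A \emph{splitting} is a finite family $\bh=(h_0,\dots,h_{N-1})$ of bounded shifts such that
\begin{equation}\label{split}
\sum_iL^{h_i}h_i=0\qquad dt\times\nu\hbox{-a.e.}
\end{equation}
We put $\gamma^{\bh}=\frac1N\sum_i\gamma^{h_i}$ and $\bar\Phi(\bh)=\frac1N\sum_i\Phi(\gamma^{h_i})$.
\end{definition}

Condition \eqref{split} implies $\sum_iL^{h_i}\equiv N$, that is, $\nu=\frac1N\sum_i\nu^{h_i}$. One may think of a controller who secretly draws a label $i$ at time zero and then uses $\beta+h_i$. The conditional probability of the label given $\cF^\xi_t$ is $L^{h_i}(t)/N$.

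For $a>0$ let $\cP_a$ be the weak closure of the set of all $\gamma^{\bh}$, where $\bh$ is a splitting with $\cE(\gamma^{\bh})<a$. It is completely metrizable. It is nonempty, because $N=1$, $h_0=0$ is a splitting.

\begin{lemma}\label{lem-closed}
Let $\gamma\in\cP_a$. On $(\mathcal X,\gamma)$ with the augmented coordinate filtration, $w$ is a Brownian motion, $H$ is absolutely continuous, and $u=\beta(\cdot,\xi)+\dot H$ is a weak control with input $\xi$ which realizes $(\nu,\beta)$. Moreover $\cE(\gamma)\le a$. If $K$ is compact, $\Psi$ is upper semicontinuous on $\cP_a$.
\end{lemma}

\begin{proof}
For $\gamma=\gamma^{\bh}$ the properties of $w$, $H$, $u$ follow from Girsanov's theorem and Lemma \ref{lem-basic}(ii). In particular, the left-hand side of \eqref{orth} equals $\frac1N\E\int_0^T\ip f{\sum_iL^{h_i}h_i}dt=0$.

Now let $\gamma_n\to\gamma$, where each $\gamma_n$ has these properties and $\cE(\gamma_n)\le a$. The laws of $\xi$ and of $w$, and the independence of the future increments of $w$ from the past of all coordinates, pass to the limit.

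By Skorokhod's theorem we may assume that $(\xi_n,w_n,H_n)\to(\xi,w,H)$ a.s.\ on one probability space. The derivatives $\dot H_n$ are bounded in $L^2$ of the product space. Hence $H$ is absolutely continuous, $\dot H_n\to\dot H$ weakly, and $\cE(\gamma)\le a$. All $\xi_n$ have the same law. So, by Lusin's theorem, $g(\xi_n)\to g(\xi)$ in probability for every Borel map $g$ with values in a separable metric space. We apply this to $B$, and to $\bA$, $\beta$ and a bounded functional $f$, viewed as maps into $L^2(0,T)$. This allows us to pass to the limit in \eqref{orth} and in
$$w_n(t)=B(t,\xi_n)-\int_0^t\bA(s,\xi_n)\dot H_n(s)ds,$$
which gives \eqref{input}.

If $K$ is compact, then $u_n=\beta(\cdot,\xi_n)+\dot H_n$ converges weakly in $L^2$ to $u$. So $u$ is $K$-valued. The functional $u\mapsto\E\int_0^T\chi(u)dt$ is concave and upper semicontinuous in norm, hence weakly upper semicontinuous.
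\end{proof}

We shall use the following fact three times. Let $\Sigma$ be the simplex of probability vectors $p=(p_0,\dots,p_{N-1})$. Let $G_i(t,p)$ be bounded, predictable and uniformly Lipschitz in $p\in\Sigma$, with $\sum_ip_iG_i=0$, and let $\theta$ be bounded and predictable. Then
\begin{equation}\label{simplex}
dp_i=p_i\ip{G_i(t,p)}{dB+\theta\,dt}
\end{equation}
has a unique solution from any initial value in $\ri\Sigma$, and this solution stays in $\ri\Sigma$. To see this, compose the coefficients with the projection onto $\Sigma$ and solve the resulting Lipschitz equation. The sum $\sum_ip_i$ is constant. Up to the exit time from $\ri\Sigma$ each $p_i$ is a stochastic exponential with bounded coefficients, so no exit occurs.

\subsection{A correction procedure}

In this subsection and the next the profile is interior. For $r\in(0,1]$ put
$$\tau=\tau_r:=\inf\Big\{t\ \Big|\ \int_0^t1_{\{m(\beta(s))<r\}}ds>0\Big\}\wedge T.$$
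Then $m(\beta)\ge r$ a.e.\ before $\tau$, and $\nu(\tau_r<T)\to0$ as $r\to0$. We only use values of $r$ with $\nu(\tau<T)<1$. Since $\cF_0^\xi$ is trivial, $\tau>0$ a.s.\ for such $r$. A process or a splitting is called \emph{stopped} if it vanishes after $\tau$.

The next lemma repairs a splitting after a small change in the weights of the labels, or in the law that is to be split.

\begin{lemma}\label{lem-corr}
Let $\bh$ be a stopped splitting and put $p_i^0=L^{h_i}/N$. Let $t_0\in[0,T)$, and let $p(t_0)\in\ri\Sigma$ be $\cF^\xi_{t_0}$-measurable. Let $c$ be a bounded stopped shift with $m(\beta+c)\ge r/2$ a.e.\ before $\tau$. Then on $[t_0,T]$ there are a continuous adapted process $p$ in $\ri\Sigma$ starting from $p(t_0)$, and stopped predictable processes $k_i$, such that
\begin{equation}\label{corr1}
\beta+k_i\in K,\qquad\sum_ip_ik_i=c,\qquad d(L^cp_i)=L^cp_i\ip{\bA k_i}{dB}.
\end{equation}
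Moreover $|k_i-c|\le C$ and
\begin{equation}\label{corr2}
\E\sup_{t\ge t_0}|p-p^0|^2+\sum_i\E\int_{t_0}^T|k_i-h_i|^2dt\le C\,\E\Big[|p(t_0)-p^0(t_0)|^2+\int_0^T|c|^2dt\Big],
\end{equation}
where $C$ does not depend on $t_0$, $p(t_0)$ or $c$.
\end{lemma}

\begin{proof}
Put $\rho=r/2$. For $p\in\Sigma$ and $y\in\R^l$ let
$$\bar h(p)=\sum_jp_jh_j,\qquad R_i(p,y)=\frac{\rho}{\rho+|y-\bar h(p)|}\big(h_i-\bar h(p)\big).$$
The maps $R_i$ are bounded and Lipschitz in $(p,y)$, uniformly in $(t,\xi)$, and they vanish after $\tau$. We have $\sum_ip_iR_i=0$, and $R_i(p^0,0)=h_i$ by \eqref{split}. Using \eqref{simplex}, solve
$$dp_i=p_i\ip{\bA R_i(p,c)}{dB-\bA c\,dt},$$
and put $k_i=c+R_i(p,c)$. The second relation in \eqref{corr1} is immediate, and the third follows from It\^o's product rule.

For the first relation, let $z=c-\bar h(p)\in E$. If $z=0$, which is the case after $\tau$, then $k_i=h_i$. Otherwise
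$$\beta+k_i=\frac{\rho}{\rho+|z|}(\beta+h_i)+\frac{|z|}{\rho+|z|}\Big(\beta+c+\rho\frac z{|z|}\Big),$$
a convex combination of two points of $K$.

Finally, $p^0$ solves the same equation with $c=0$. Thus $p-p^0$ has a drift bounded by $C|c|$ and a diffusion coefficient bounded by $C(|p-p^0|+|c|)$. The last bound also holds for $|k_i-h_i|$. Doob's and Gronwall's inequalities give \eqref{corr2}.
\end{proof}

\subsection{Approximation by nearly strong couplings}

We say that splittings $\bh^n$ \emph{approximate} $\bh$ if $\gamma^{\bh^n}\to\gamma^{\bh}$ and $\cE(\gamma^{\bh^n})\to\cE(\gamma^{\bh})$. Their sizes may differ from that of $\bh$. Our aim is to approximate a given splitting by ones with small $\Phi(\gamma^{\bh^n})$. We begin with a single shift.

\begin{lemma}\label{lem-one}
For every bounded stopped shift $h$ there are bounded stopped shifts $g^n\to h$ with
$$\limsup_n\Phi(\gamma^{g^n})\le\nu^h(\tau<T).$$
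\end{lemma}

\begin{proof}
Approximate $\beta+h$ by elementary functionals and project them onto $K$. This gives elementary $K$-valued functionals $v^n$ for which the stopping times
$$\theta_n=\inf\Big\{t\ \Big|\ \int_0^t|v^n-\beta-h|^2ds\ge\frac1n\Big\}\wedge T$$
satisfy $\nu(\theta_n<T)\to0$. Let $\tilde g^n=v^n-\beta$ up to $\theta_n\wedge\tau$, and $\tilde g^n=h$ afterwards. These are stopped shifts, and $\int_0^T|\tilde g^n-h|^2dt\le1/n$.

On $\{\theta_n\wedge\tau=T\}$ we have $W^{\tilde g^n}=\xi-\int\bA v^nds$. By Lemma \ref{lem-basic}(iii) and $\nu\ll\mu$, on this event $\xi$ is a fixed Borel function of $W^{\tilde g^n}$. So is $\int\tilde g^nds$, being a function of $\xi$. Therefore
$$\Phi(\gamma^{\tilde g^n})\le\nu^{\tilde g^n}(\theta_n\wedge\tau<T),$$
and by \eqref{cont} the right-hand side tends to $\nu^h(\tau<T)$.

It remains to make the shifts bounded. Replace $\tilde g^n$ by $h$ wherever $|\tilde g^n|>j$. This does not increase $|\tilde g^n-h|$, and the resulting shifts tend to $\tilde g^n$ as $j\to\infty$. By upper semicontinuity, for large $j$ the value of $\Phi$ is at most $\Phi(\gamma^{\tilde g^n})+1/n$. This defines $g^n$.
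\end{proof}

Applying this lemma to every member of a splitting destroys \eqref{split}, and the correction may destroy the smallness of $\Phi$. So we convert only a fixed fraction of the mass at a time, and correct only the rest.

\begin{lemma}\label{lem-strong}
Every stopped splitting $\bh$ is approximated by stopped splittings $\bh^n$ with
$$\limsup_n\bar\Phi(\bh^n)\le\nu(\tau<T).$$
\end{lemma}

\begin{proof}
Fix an integer $M\ge4$. If $K$ is compact, take it so large that $2\diam K/(M-2)\le r/2$. Note that $M$ does not depend on $\bh$. We shall approximate $\bh$ by stopped splittings with
\begin{equation}\label{contract}
\limsup_n\bar\Phi(\bh^n)\le\frac1M\nu(\tau<T)+\Big(1-\frac1M\Big)\bar\Phi(\bh).
\end{equation}
Iteration and a diagonal argument then prove the lemma.

\emph{Step 1: the converted part.} Take $g_i^n\to h_i$ from Lemma \ref{lem-one} and put $S^n=\frac1N\sum_iL^{g_i^n}$. By \eqref{cont}, $S^n\to1$ uniformly in probability. Let $\theta_n$ be the first time at which $S^n=2$, or $T$ if there is none. Redefine all $g^n_i$ to be zero after $\theta_n$, and redefine $S^n$ accordingly. Nothing changes on $\{\theta_n=T\}$, whose probability tends to one. So we still have $g_i^n\to h_i$ and $\limsup_n\Phi(\gamma^{g_i^n})\le\nu^{h_i}(\tau<T)$, and now $S^n\le2$.

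\emph{Step 2: the remainder.} Define
$$c^n=-\frac1{N(M-S^n)}\sum_iL^{g_i^n}g_i^n.$$
This process is stopped and $E$-valued, and $|c^n|\le\frac2{M-2}\max_i|g_i^n|$. If $K$ is compact, then $|c^n|\le r/2$. In either case $c^n$ is a bounded shift with $m(\beta+c^n)\ge r/2$ before $\tau$. Since $d(M-S^n)=(M-S^n)\ip{\bA c^n}{dB}$, we have
$$L^{c^n}=\frac{M-S^n}{M-1}.$$
By \eqref{cont} and \eqref{split}, $c^n\to0$. Apply Lemma \ref{lem-corr} with $t_0=0$, $p_i(0)=1/N$ and $c=c^n$. It gives bounded stopped shifts $k_i^n\to h_i$ with $L^{k_i^n}=NL^{c^n}p_i$. Consequently
$$(M-1)\sum_iL^{k_i^n}k_i^n=N(M-S^n)c^n=-\sum_iL^{g_i^n}g_i^n.$$

\emph{Step 3: the new splitting.} Let $\bh^n$ consist of one copy of each $g_i^n$ and $M-1$ copies of each $k_i^n$. By the last identity it is a splitting, and by \eqref{cont} these splittings approximate $\bh$. Upper semicontinuity gives $\limsup_n\Phi(\gamma^{k_i^n})\le\Phi(\gamma^{h_i})$. Together with Step 1 and $\frac1N\sum_i\nu^{h_i}=\nu$, this proves \eqref{contract}.
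\end{proof}

At this point the input and the control are nearly determined by the Brownian motion together with the label. We now eliminate the label.

\begin{lemma}\label{lem-code}
Let {\rm(H2)} hold. Every stopped splitting $\bh$ is approximated, as $\delta\to0$, by splittings $\bh^\delta$ with
$$\limsup_{\delta\to0}\Phi(\gamma^{\bh^\delta})\le\bar\Phi(\bh).$$
\end{lemma}

\begin{proof}
\emph{Step 1: displacing the Brownian motion.} Take $e,e'$ from Lemma \ref{lem-basic}(iv), and put $\lambda=r/(N|e|)$. Using \eqref{simplex}, solve
$$dq_j=q_j\ip{\bA a_j}{dB},\qquad q_j(0)=\frac1N,\qquad a_j=\lambda\Big(j-\sum_iiq_i\Big)e\,1_{[0,\tau]},$$
for $j=0,\dots,N-1$. Since $|a_j|\le r$, the $a_j$ are shifts. They satisfy $L^{a_j}=Nq_j$ and $\sum_jq_ja_j=0$. For $\delta\in(0,T)$ put
$$V=\frac{\ip{W^{a_0}(\delta)}{e'}}{\lambda\delta},\qquad\alpha=\frac1\delta\int_0^{\delta\wedge\tau}\ip{\bA e}{e'}ds.$$
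Since $a_j-a_0=\lambda je1_{[0,\tau]}$, we have
\begin{equation}\label{displace}
\frac{\ip{W^{a_j}(\delta)}{e'}}{\lambda\delta}=V-j\alpha.
\end{equation}
As $\tau>0$ and $\nu\ll\mu$, Lemma \ref{lem-basic}(iv) shows that $\alpha\to1$ in probability as $\delta\to0$.

\emph{Step 2: reading a new label.} Averaging over $y\in[0,1)$, we find a number $y=y(\delta)$ for which the event
$$\Omega_\delta=\{\dist(V+y,\Z)\le N|\alpha-1|\}$$
satisfies $\nu(\Omega_\delta)\le\E[(2N|\alpha-1|)\wedge1]$. Thus $\nu(\Omega_\delta)\to0$. Define
$$\Lambda(w)=\Big\lfloor\frac{\ip{w(\delta)}{e'}}{\lambda\delta}+y\Big\rfloor\bmod N,\qquad\iota(j)=\big(\lfloor V+y\rfloor-j\big)\bmod N.$$
Then $\iota$ is an $\cF^\xi_\delta$-measurable permutation of the labels, and $\iota\circ\iota$ is the identity. By \eqref{displace},
\begin{equation}\label{read}
\Lambda(W^{a_j})=\iota(j)\qquad\hbox{for all }j,\hbox{ outside }\Omega_\delta.
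\end{equation}

\emph{Step 3: continuing with the new label.} Apply Lemma \ref{lem-corr} to $\bh$ with $t_0=\delta$, $c=0$ and $p_i(\delta)=q_{\iota(i)}(\delta)$. Put
$$h_j^\delta=a_j\quad\hbox{on }[0,\delta],\qquad h_j^\delta=k_{\iota(j)}\quad\hbox{on }(\delta,T].$$
By \eqref{corr1}, $L^{h^\delta_j}=Np_{\iota(j)}$ on $[\delta,T]$, and $\bh^\delta$ is a splitting.

Let $\tilde h_i$ and $\tilde W_i$ be the paths $h^\delta_j$ and $W^{h_j^\delta}$ taken at the random index $j=\iota(i)$. Reordering the sum over the labels, we get for every bounded Borel $f$ on $\mathcal X$
\begin{equation}\label{reorder}
\int f\,d\gamma^{\bh^\delta}=\E\sum_ip_i(T)\,f\Big(\xi,\tilde W_i,\int_0^\cdot\tilde h_i\,ds\Big).
\end{equation}
Both $p(\delta)$ and $p^0(\delta)$ tend to the uniform vector as $\delta\to0$. The processes $\tilde h_i$ are uniformly bounded and equal $k_i$ after $\delta$. So \eqref{corr2} gives
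\begin{equation}\label{limits}
p_i(T)\to\frac{L^{h_i}(T)}N,\qquad\int_0^T|\tilde h_i-h_i|^2dt\to0,\qquad\|\tilde W_i-W^{h_i}\|\to0
\end{equation}
in probability. By \eqref{reorder}, the splittings $\bh^\delta$ approximate $\bh$.

\emph{Step 4: the estimate of $\Phi$.} Given $\eta>0$, choose continuous maps $F_i$, independent of $\delta$, which attain $\Phi(\gamma^{h_i})$ up to $\eta$. Use the Borel map $F(w)=F_{\Lambda(w)}(w)$ in the definition of $\Phi(\gamma^{\bh^\delta})$. By \eqref{read}, $\Lambda(\tilde W_i)=i$ outside $\Omega_\delta$. Hence \eqref{reorder} yields
$$\Phi(\gamma^{\bh^\delta})\le\nu(\Omega_\delta)+\E\sum_ip_i(T)\Big(\Big\|\Big(\xi,\int_0^\cdot\tilde h_i\,ds\Big)-F_i(\tilde W_i)\Big\|\wedge1\Big).$$
By \eqref{limits}, the right-hand side has a limit not exceeding $\bar\Phi(\bh)+\eta$.
\end{proof}

\subsection{Approximation by nearly bang-bang couplings}

Here $K$ is compact. Neither (H2) nor interiority of the profile is needed.

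\begin{lemma}\label{lem-ext}
For every splitting $\bh$ there are splittings $\bh^n$ with $\gamma^{\bh^n}\to\gamma^{\bh}$ and $\Psi(\gamma^{\bh^n})\to0$.
\end{lemma}

\begin{proof}
\emph{Step 1: dividing a shift.} Let $h$ be a member of $\bh$, and write $\E^h$ for expectation under $\nu^h$. With $\zeta$ from Lemma \ref{lem-chi}, put
$$v=\beta+h,\qquad z=\zeta(v),\qquad z^n(t)=\sgn(\sin nt)\,z(t).$$
Let $q=q^n$, with values in $(0,1)$, solve
$$dq=q(1-q)\ip{\bA z^n}{dW^h},\qquad q(0)=\tfrac12.$$
This is \eqref{simplex} with $N=2$. The processes $h^+=h+(1-q)z^n$ and $h^-=h-qz^n$ are shifts, and It\^o's formula gives
$$L^{h^+}=2qL^h,\qquad L^{h^-}=2(1-q)L^h,\qquad L^{h^+}h^++L^{h^-}h^-=2L^hh.$$
Dividing every member of $\bh$ in this way therefore produces a splitting $\bh^n$ of size $2N$.

\emph{Step 2: convergence.} For any bounded measurable process $y$, the Riemann--Lebesgue lemma shows that $\int_0^t\sgn(\sin ns)y(s)ds\to0$ uniformly in $t$, a.s. The same holds in probability with the additional factor $q^n(s)$ in the integrand. Indeed, $\E^h|q^n(t)-q^n(s)|^2\le C|t-s|$, so $q^n$ can be frozen on a fine partition with an error that is small uniformly in $n$.

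Taking $y=z$ and $y=\bA z$, we find that $\int h^\pm ds\to\int h\,ds$ and $W^{h^\pm}\to W^h$ uniformly in probability. The weights $q(T)$ and $1-q(T)$ add up to one. Hence $\frac12(\gamma^{h^+}+\gamma^{h^-})\to\gamma^h$, and so $\gamma^{\bh^n}\to\gamma^{\bh}$.

\emph{Step 3: the gain.} Since $\chi+|\cdot|^2$ is concave,
\begin{align*}
\frac{\Psi(\gamma^{h^+})+\Psi(\gamma^{h^-})}2&=\E^h\int_0^T\big[q\,\chi(v+(1-q)z^n)+(1-q)\,\chi(v-qz^n)\big]dt\\
&\le\Psi(\gamma^h)-\E^h\int_0^Tq(1-q)|z|^2dt.
\end{align*}
Under $\nu^h$, the processes $2q$ and $2(1-q)$ are stochastic exponentials whose integrands are bounded by $\sup|A|\cdot\diam K$. Hence $\E^h[1/q+1/(1-q)]$ is bounded by a constant depending only on $A$, $K$ and $T$. By the Cauchy--Schwarz inequality and Lemma \ref{lem-chi},
$$\E^h\int_0^Tq(1-q)|z|^2dt\ge c'\Big(\E^h\int_0^T|z|dt\Big)^2\ge c\,\Psi(\gamma^h)^2,$$
where $c,c'>0$ do not depend on $h$ or $n$. Averaging over the members of $\bh$ and using Jensen's inequality, we obtain
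$$\Psi(\gamma^{\bh^n})\le\Psi(\gamma^{\bh})-c\,\Psi(\gamma^{\bh})^2.$$
Iteration and a diagonal argument complete the proof.
\end{proof}

\subsection{Proofs of Theorems \ref{thm-main} and \ref{thm-convex} and of their corollaries}

\begin{proof}[Proof of Theorems \ref{thm-main} and \ref{thm-convex}]
\emph{Step 1.} Let (H2) hold and let the profile be interior. We claim that $\{\Phi=0\}$ is a dense $G_\delta$ subset of $\cP_a$ for every $a>0$.

For $\eta>0$ the set $\{\Phi<\eta\}$ is open. To see that it is dense, let $\bh$ be a splitting with $\cE(\gamma^{\bh})<a$. The families $(h_i1_{[0,\tau_r]})_i$ are stopped splittings, and by \eqref{cont} they approximate $\bh$ as $r\to0$. Fix a small $r$ with $\nu(\tau_r<T)<\eta$, and apply first Lemma \ref{lem-strong} and then Lemma \ref{lem-code}. We obtain a splitting $\bh'$ such that $\gamma^{\bh'}$ is as close to $\gamma^{\bh}$ as we wish, $\cE(\gamma^{\bh'})<a$ and $\Phi(\gamma^{\bh'})<\eta$. The claim now follows from Baire's theorem.

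\emph{Step 2.} Let $K$ be compact and $a>T(\diam K)^2$, so that every splitting has $\cE(\gamma^{\bh})<a$. By Lemmas \ref{lem-closed} and \ref{lem-ext}, each set $\{\Psi<\eta\}$ is open and dense in $\cP_a$. Hence $\{\Psi=0\}$ is a dense $G_\delta$. For $\gamma$ in this set, the weak control of Lemma \ref{lem-closed} takes its values in $\ext K$, after a change on a null set. This proves Theorem \ref{thm-main}(i).

\emph{Step 3.} Let $\gamma\in\cP_a$ satisfy $\Phi(\gamma)=0$. Then $(\xi,H)$ is a limit in probability of functions of $w$. So $(\xi,H)=F(w)$ $\gamma$-a.s.\ for some Borel map $F$. Let $Z$ be a bounded function of $(\xi,H)$ restricted to $[0,t]$. The increments of $w$ after $t$ are independent of $(Z,w|_{[0,t]})$, and therefore
$$Z=\E^\gamma[Z\,|\,w]=\E^\gamma\big[Z\,\big|\,w|_{[0,t]}\big].$$
Return to the space of Section 1 and put $(\xi,H)=F(W)$. The triple $(\xi,W,H)$ has law $\gamma$, and by the last identity it is $\F$-adapted. Take for $\dot H$ the left derivative where it exists, and zero elsewhere. By Lemma \ref{lem-closed}, $u=\beta(\cdot,\xi)+\dot H$ is, after a change on a null set, a strong control with input $\xi$ which realizes $(\nu,\beta)$. It satisfies $\E\int_0^T|u-\beta(t,\xi)|^2dt\le a$.

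With $a=\e$, Steps 1 and 3 prove Theorem \ref{thm-convex}. With $a$ as in Step 2, the dense $G_\delta$ sets $\{\Phi=0\}$ and $\{\Psi=0\}$ have a common point. Applying Step 3 to it proves Theorem \ref{thm-main}(ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-closed}]
By Lemma \ref{lem-basic}(ii) and \eqref{orth}, the law of the state and the costs \eqref{cost} depend only on the profile. In case (a) it remains to apply Lemma \ref{lem-proj} and Theorem \ref{thm-main}(ii).

In case (b), every point of $\ri\co U$ has a neighborhood in $\aff U$ which lies in the convex hull of finitely many points of $U$. By compactness there is a finite $U_0\subset U$ with $\aff U_0=\aff U$ such that the given compact set lies in $\ri\co U_0$. Now apply case (a) to $U_0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-gap}]
Only the inequality $\le$ needs a proof. Let $v_0,v_1$ be feasible weak controls with profiles $(\nu_0,\beta_0)$ and $(\nu_1,\beta_1)$, the first one interior. Let $v$ use $v_0$ with probability $\lambda\in(0,1)$ and $v_1$ otherwise, according to a coin tossed at time zero. Then $v$ is feasible, and $J(v)=\lambda J(v_0)+(1-\lambda)J(v_1)$. Its profile is
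$$\nu=\lambda\nu_0+(1-\lambda)\nu_1,\qquad\beta=\pi\beta_0+(1-\pi)\beta_1,\qquad\pi(t)=\lambda\frac{d\nu_0}{d\nu}\Big|_{\cF^\xi_t}.$$
The drifts are bounded, so $\nu_0$ and $\nu_1$ are equivalent to $\mu$, and $\pi$ is continuous and positive. Since $m(\beta)\ge\pi\,m(\beta_0)$, the profile is interior. Theorem \ref{thm-main}(ii) gives a feasible $u\in\Uad$ with $J(u)=J(v)$. Let $\lambda\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-wiener}]
Take $n=l=d$, $\varphi=0$, $b=0$, $\sigma=A=I$ and $K=\R^d$. Necessity is contained in Lemma \ref{lem-basic}(ii). Conversely, for $\nu\ll\mu$ there is a functional $\beta$, unique up to null sets, such that $(\nu,\beta)$ is a profile \cite[Chapter 7]{LS}. Theorem \ref{thm-convex} provides the required $u$.

By F\"ollmer's formula \cite{Fo}, the relative entropy equals $\frac12\E^\nu\int_0^T|\beta|^2dt\in[0,\infty]$. By Lemma \ref{lem-proj} and \eqref{orth}, every square integrable $u$ whose input has law $\nu$ satisfies
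$$\E\int_0^T|u|^2dt=\E^\nu\int_0^T|\beta|^2dt+\E\int_0^T|u(t)-\beta(t,\xi)|^2dt.$$
So the infimum is at least the entropy. If the entropy is finite, Theorem \ref{thm-convex} makes the last term arbitrarily small.
\end{proof}

\section{Concluding remark}

For the system \eqref{state}, and away from the relative boundary of $\co U$, neither the nonconvexity of the control region nor the restriction to the Brownian filtration removes any attainable law. Some structural condition of the kind used here is unavoidable. If $X=\int u\,dW$ or $X=\int u\,ds$ with $U=\{0,1\}$, the path of $X$ reveals the control, and the law produced by $v=1/2$ cannot be reproduced. Our results also do not cover the general costs of \cite{WZ}, which are nonlinear in the backward variables and so depend on more than the profile.

One question at the boundary remains open. The law in Example \ref{ex-ts} is not attained by any strong control with values in $\co U$. We do not know whether every law that is attained by such a control is also attained by one with values in $U$.

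\end{document}
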